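# Quantum SDP-Solvers: Linear dependence on the size of the dual solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Apeldoorn, Gilyén, Gribling and de Wolf [AGGW20] gave a quantum solver for semidefinite programs with cost $\tilde O(\sqrt{mn}\,s^2\gamma^8)$, where $\gamma=Rr/\varepsilon$. This was later reduced to $\tilde O(s(\sqrt m\,\gamma^4+\sqrt n\,\gamma^5))$. They also showed that the norm $r$ of the dual solution makes $\gamma$ grow linearly with $n$ on many natural families of SDPs. We give a solver that improves both terms of the later bound and whose cost is at most *linear* in $r$. Every other factor of $r$ is replaced by the load of the dual solution, which is never larger and stays constant on those families. There the cost drops from $n^{5.5}$ to $n^{1.5}$. The main tools are a fast simulation of quantum jump processes and a search that finds many violated constraints using one supply of quantum states.

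When the precision relative to the load is constant, we prove a lower bound that matches our algorithm in $m$, $n$, $s$ and $r$ simultaneously.

## 1 Introduction

### 1.1 Semidefinite programs

We consider the primal-dual pair

$$
\mathrm{OPT}=\max\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_jX)\le b_j\ \forall j\in[m],\ X\succeq0\}
=\min\Big\{b^Ty:\ \sum_j y_jA_j\succeq C,\ y\ge0\Big\}.
$$

The matrices are Hermitian, $n\times n$ and $s$-sparse, with operator norm at most 1. As in [AGGW20], $A_1=I$ and $b_1=R$, the primal is feasible, and some optimal dual solution has $\ell_1$-norm at most $r$, where $r\ge1$. The task is to output a dual-feasible $y$ with $b^Ty\le\mathrm{OPT}+\varepsilon$. We write $\gamma=Rr/\varepsilon$.

### 1.2 Classical solvers

The method of Arora and Kale [AK16] alternates between a Gibbs state and an oracle that answers with a vector $y$. Its number of rounds depends on the *width* $\|\sum_jy_jA_j-C\|$ of the answers. Oracles designed for one problem can have small width, while the usual general-purpose oracles have width about $r$. A recent general-purpose solver [BDGV26] runs in time $\tilde O(ns\gamma^{4.5}+ms\gamma^2)$.

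### 1.3 Quantum SDP-solvers

Brandão and Svore [BS17] gave the first quantum version of this method. The main theorem of [AGGW20] lowered its cost to $\tilde O(\sqrt{mn}\,s^2\gamma^8)$, and [BKL+19] separated the dependence on $m$ from that on $n$. The best published bound we know for general SDPs is due to van Apeldoorn and Gilyén [AG19]:

$$\tilde O\big(s(\sqrt m\,\gamma^4+\sqrt n\,\gamma^5)\big).\tag{1}$$

For zero-sum games, and hence LPs, one can achieve time $\tilde O(\sqrt{m+n}\,\gamma^{2.5}+\gamma^3)$ [BGJST23] or $\tilde O((m+n)\gamma^{4/3})$ queries [SJLM26].

All these bounds meet an obstacle described in [AGGW20, Section 3]. When $t$ instances of a problem such as MAXCUT are combined, $R$, $r$ and the natural $\varepsilon$ all grow linearly in $t$. Hence $\gamma=\Theta(n)$. For $m\approx n$ and constant $s$, even a solver of cost $(\sqrt m+\sqrt n)\gamma^2$ would then use more queries than it takes to read the input.

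### 1.4 Our results

#### 1.4.1 Improved quantum SDP-solver

Let $T_j\subseteq[n]$ be the set of non-zero rows of $A_j$. The *load* of $y\ge0$ is

$$\mathrm{load}(y)=\max_{i\in[n]}\sum_{j:\,i\in T_j}y_j\ \le\ \|y\|_1 .$$

Let $w\in[1,r]$ bound the load of the optimal dual solution above. The choice $w=r$ is always valid. Define

$$\omega=\frac{Rw}{\varepsilon},\qquad \kappa=\min\Big\{\frac rw,\,m,\,n\Big\},\qquad\text{so that }\kappa\omega\le\gamma .$$

Our solver has query and gate complexity

$$\tilde O\Big(\sqrt{\kappa(\kappa+s)}\,\big(\sqrt m\,\omega^2+\sqrt{n+\kappa\omega}\;\omega^{4.5}\big)\Big).\tag{2}$$

Three consequences make this easier to read.

- The cost is always $\tilde O\big(\sqrt s\,\gamma\,(\sqrt m\,\omega+\sqrt n\,\omega^4)\big)$, which is linear in $r$.
- The cost is always $\tilde O\big(n(\sqrt m\,\omega^2+\sqrt n\,\omega^5)\big)$, whatever $r$ and $s$ are.
- With no information about the load, the cost is $\tilde O\big(\sqrt s(\sqrt m\,\gamma^2+\sqrt n\,\gamma^{4.5}+\gamma^5)\big)$.

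On the combined families just described, [AGGW20] costs $n^9$, bound (1) is $n^{5.5}$, and (2) is $n^{1.5}$.

The passage from $s$ to $\sqrt s$ is not ours. It follows from recent work on sparse Hamiltonian simulation [LW26], which sharpens [Low19]. The dependence on $r$ and $\varepsilon$, and the additive way in which $s$ and $\kappa$ combine, are the contribution of this paper.

#### 1.4.2 Tools that may be of more general interest

**Fast jump processes.** A continuous measurement with $m$ jump operators that makes $k$ jumps in unit time can be simulated with $\tilde O(k+\sqrt{mk})$ uses of those operators. The proof uses the Gaussian integral representation of Chowdhury and Somma [CS17].

**Finding many violated constraints.** Our oracle monitors all constraints at once, on the same copies of a state. We bound the disturbance in terms of the load of the constraints found, rather than their number. Soft threshold tests on many copies come from shadow tomography [BO21, COPW26]. We control the load with exponential prices [AAP93], and we retain earlier violators in the spirit of Clarkson's algorithm [Cla95].

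**Copies of a sketched Gibbs state.** Classical solvers replace the Gibbs state by a few random vectors [AK16, BDGV26]. We prepare $N$ copies of such a sketch at a cost that grows like $N+\sqrt{nN}$. Similar scaling was known for states with queryable amplitudes [Ham22] and for a pure state given by a reflection [HLLZ26].

#### 1.4.3 Lower bounds

For constant $\omega$, outputting a dual solution requires $\Omega(\kappa\sqrt{m+n})$ queries. It requires $\Omega(\sqrt{\kappa(\kappa+s)(m+n)})$ queries when $n\ge4\kappa s$. We do not claim that the powers of $\omega$ in (2) are optimal. For LPs with $w$ close to $r$, the specialized solvers above can be faster.

**Organization.** Section 2 presents the solver, Section 3 applies it to SDPs with large dual solutions, and Section 4 proves the lower bounds. The appendices treat jump processes and the disturbance they cause.

## 2 An improved quantum SDP-solver

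**Theorem 1.** *Let $1\le w\le r$ and $0<\varepsilon\le R$ be given. Suppose some dual-feasible $y^*$ has $\|y^*\|_1\le r$ and $\mathrm{load}(y^*)\le w$. There is a quantum algorithm that with high probability outputs a dual-feasible $y$ with $b^Ty\le b^Ty^*+\varepsilon$. Its number of queries and its number of other gates are both bounded by (2).*

Taking $y^*$ optimal solves the SDP.

**Notation and assumptions.** Let $\Lambda=\log(2mn\omega)$. The notation $\tilde O$ hides powers of $\Lambda$. A quantity is *negligible* if it can be made at most $e^{-c\Lambda}$ for any desired constant $c$ without changing our $\tilde O$-bounds. The algorithm has $e^{O(\Lambda)}$ steps, so we usually omit negligible errors. Fix a power of two $\delta=1/(\omega\Lambda^{O(1)})$, as small as Section 2.4 requires.

We append a zero row and column to every input matrix, and still call the dimension $n$. Let $D_j$ be the diagonal projector onto $T_j$. Then $A_j=D_jA_jD_j$ and $\pm A_j\preceq D_j$. Put $\beta_j=b_j/R$. Evaluating the constraints at a feasible $X$ gives

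$$\beta^Tz\ge-\mathrm{load}(z)\qquad\text{for all }z\ge0.\tag{3}$$

In particular $\beta_j\ge-1$, and $\beta_j\ge0$ if $A_j=0$. We may therefore assume $y^*_j=0$ whenever $A_j=0$. Then $z^*=y^*/w$ has load at most 1 and $\|z^*\|_1\le\kappa$. We round $\kappa$ up to a power of two, and write $z(J)=\sum_{j\in J}z_j$.

**Input and computational model.** We use the model of [AGGW20]. It provides oracles for the positions and values of non-zero entries and for $b$, two-qubit gates, and a unit-cost QRAM gate. Testing whether $i\in T_j$ takes $O(1)$ queries.

An operator $X$ is *encoded at cost $T$* if a circuit with $\tilde O(T)$ queries and gates has top-left block $X/c$, for a known $c=\tilde O(1)$. Besides Grover search, amplitude estimation and Hamiltonian simulation, we use four known facts.

- **(F1)** The matrices $C$ and $\bigoplus_jA_j$, and their complex conjugates, are encoded at cost $\sqrt s$. Indeed, [LW26] simulates an $s$-sparse Hamiltonian of norm at most 1 for constant time at this cost, and one takes the logarithm of that unitary [GSLW19].
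- **(F2)** Given an encoding of $Y$ and $k\ge1$, one can encode $Yf(Y^\dagger Y)$ with $\tilde O(\sqrt k)$ uses, for a real function $f$ that equals $\sqrt k$ on $[0,2/k]$ [GSLW19, uniform singular value amplification].
- **(F3)** Let $X$ be Hermitian and encoded. Let $f$ be analytic and bounded by $\tilde O(1)$ within distance $d\le1$ of an interval containing the spectrum. Then $f(X)$ can be encoded with $\tilde O(1/d)$ uses [AGGW20, Appendix B; GSLW19].
- **(F4)** For such an $X$ of dimension $n$, one can estimate $\lambda_{\max}(X)$ to within $d$ with $\tilde O(\sqrt n/d)$ uses [AGGW20, Appendix C].

We apply (F2) as follows. Suppose $X_p=P_pX_pP_p$ for $p\in[u]$, where, controlled on $p$, the $X_p$ are encoded at cost $\sqrt s$ and the projectors $P_p$ at cost 1. Let $\bar X,\bar P$ be their averages, and let $Y=u^{-1/2}\sum_p|p\rangle\otimes P_p$. Then $Y^\dagger Y=\bar P$ and $Y^\dagger(\bigoplus_pX_p)Y=\bar X$. So with $f$ from (F2),

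$$f(\bar P)\,\bar X\,f(\bar P)\quad\text{is encoded at cost }\sqrt{k+s}.\tag{4}$$

### 2.1 The Arora-Kale framework with sketches

For a guess $\alpha\in[-R,R]$ define

$$G(z)=\frac1w\Big(C-\frac\alpha RI\Big)-\sum_jz_j(A_j-\beta_jI).$$

If $\alpha\ge b^Ty^*$, then $G(z^*)\preceq0$. Our aim is to find $z\ge0$ with $\lambda_{\max}(G(z))\le\tilde O(\delta)$.

Set $A_{-1}=I$, $A_0=C$ and $D_{-1}=D_0=I$. A real combination $\sum_{j\ge-1}c_jA_j$ has *load at most $B$* if $\sum_j|c_j|D_j\preceq BI$. Its norm is then at most $B$.

Let $F=\Theta(\Lambda/\delta^2)$. A *sketch* of a density matrix $\rho$ is a vector $\psi=g/\|g\|$, where $g\in\mathbb C^n\otimes\mathbb C^F$ is complex Gaussian with covariance $\rho\otimes I/F$. All matrices act on the first factor.

**Lemma 2.** *Except with negligible probability, every combination $S$ of load at most 1 satisfies $|\langle\psi|S+S^2|\psi\rangle-\mathrm{Tr}\,\rho(S+S^2)|\le4\delta$.*

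*Proof.* Let $O$ be Hermitian with $\pm O\preceq O'$. The eigenvalues $\lambda_a$ of $\sqrt\rho\,O\sqrt\rho$ satisfy $\sum_a|\lambda_a|\le\mathrm{Tr}\rho O'$. The variable $g^\dagger Og$ is distributed as $\frac1F\sum_{a,f}\lambda_aE_{af}$, with independent standard exponentials $E_{af}$. Bernstein's inequality gives $|g^\dagger Og-\mathrm{Tr}\rho O|\le\delta\,\mathrm{Tr}\rho O'$, except with probability $2e^{-\Omega(F\delta^2)}$.

Since $A_jA_k=(D_kA_j)^\dagger(D_jA_k)$, we may apply this to all pairs $j,k\ge-1$ with

$$O=A_jA_k+A_kA_j,\qquad O'=A_jD_kA_j+A_kD_jA_k .$$

Let $S=\sum c_jA_j$ and $S'=\sum c'_kA_k$ have load at most 1. Then $\sum_{j,k}|c_jc'_k|A_jD_kA_j\preceq\sum_j|c_j|A_j^2\preceq I$, and likewise with the roles exchanged. So the error for $\frac12(SS'+S'S)$ is at most $\delta$. This covers $I$, $S$ and $S^2$. Normalizing $g$ adds at most $\delta$ to each error. ∎

The oracle receives copies of a unit vector $\chi$, together with a *pool* $\mathcal P\subseteq[m]$ of constraints used earlier. Write $v_j=\langle\chi|A_j|\chi\rangle-\beta_j$. The oracle must return a random integer vector $z\ge0$ with

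$$\|z\|_1=\tilde O(\kappa),\qquad\mathrm{load}(z)=\tilde O(1),\qquad|\beta^Tz|=\tilde O(1),\tag{5}$$

$$\mathbb E\,v^T(z^*-z)\le\tilde O(\delta)+\tilde O\Big(\frac1{\kappa\delta}\Big)\,\mathbb E\,z^*(\mathrm{supp}\,z\setminus\mathcal P).\tag{6}$$

By (5), $G(z)$ has load at most a known $B=\tilde O(1)$.

> **Meta-Algorithm 1.** Set $H=0$, $\mathcal P=\emptyset$ and $\eta=\delta/(4B)$. Run $1/\delta$ epochs, each as follows.
>
> 1. Draw a sketch $\psi$ of $\rho=e^H/\mathrm{Tr}\,e^H$, and set $S=0$.
> 2. For $t=1,\dots,1/\delta$: let $\tilde\chi=(I+(2-t\delta)S)\psi$, and call the oracle on $\chi=\tilde\chi/\|\tilde\chi\|$ to get $z$. Add $\mathrm{supp}\,z$ to $\mathcal P$, and add $\eta G(z)$ to $S$.
> 3. Add $S$ to $H$.
>
> Return the average $\bar z$ of the $\delta^{-2}$ answers.

The combination $S$ always has load at most $1/4$, so $\|\tilde\chi\|\in[1/2,3/2]$.

**Lemma 3.** *If $\alpha\ge b^Ty^*$, then $\lambda_{\max}(G(\bar z))\le\tilde O(\delta)$ with probability at least $2/3$.*

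*Proof.* Within an epoch, put $c_t=2-t\delta$. Let $\Phi_t=\langle\psi|S|\psi\rangle+c_t\|S\psi\|^2$, evaluated after round $t$. Now let $S$ be the matrix before round $t$, let $G=G(z)$, and let $X=\langle\tilde\chi|G|\tilde\chi\rangle$. Expanding gives

$$\Phi_t-\Phi_{t-1}=\eta X-\eta c_t^2\langle S\psi|G|S\psi\rangle-\delta\|S\psi\|^2+c_t\eta^2\|G\psi\|^2\le\eta X+\delta^2,$$

because $\eta c_t^2\|G\|\le\delta$.

At the end of the epoch $c_t=1$. The Golden–Thompson inequality, the bound $e^S\preceq I+S+S^2$ and Lemma 2 give

$$\ln\mathrm{Tr}\,e^{H+S}\le\ln\mathrm{Tr}\,e^H+\Phi_{1/\delta}+4\delta .$$

Summing over epochs yields $\lambda_{\max}(H)\le\ln n+5+\eta\sum X$, where the sum runs over all rounds.

Since $G(z^*)\preceq0$, we have $X\le\|\tilde\chi\|^2v^T(z^*-z)$. Conditioned on the past, including the current sketch, the mean of $X$ is thus at most $9/4$ times the right side of (6). Each index enters the pool once, so the quantities $z^*(\mathrm{supp}\,z\setminus\mathcal P)$ sum to at most $\kappa$. By Markov's inequality, the conditional means sum to at most $\tilde O(1/\delta)$ with probability $0.9$. As $|X|\le3B$, Azuma's inequality bounds the deviation from this sum by $\tilde O(1/\delta)$.

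Hence $\lambda_{\max}(H)\le\tilde O(1)$. Finally, $H=G(\bar z)/(4B\delta)$. ∎

### 2.2 Preparing many copies of a sketch

Both of our subroutines are *quantum jump processes* [DCM92]. Such a process is specified by operators $L_j$. Put $\Gamma=\sum_jL_j^\dagger L_j$. From a state $\varphi$, the next jump has label $j$ and occurs at time $t$ with probability density $\|L_je^{-t\Gamma/2}\varphi\|^2$. The new state is that vector, normalized. If there is no jump by time $t$, the state is proportional to $e^{-t\Gamma/2}\varphi$. We may change the operators after each jump.

Appendix A proves the following.

**Lemma 4.** *Suppose that $a^{-1}\sum_j|j\rangle\otimes L_j$ is always encoded at cost $T$. The process can be simulated until time $\tau$ or until its $k$-th jump, whichever comes first, at cost $\tilde O((k+a\sqrt{k\tau})T)$.*

**Lemma 5.** *Let $K\ge1$, and let $H/K$ and its conjugate be encoded at cost $T$. For $N\ge F$ one can prepare the state $\mathbb E\,(|\psi\rangle\langle\psi|)^{\otimes N}$, where $\psi$ is a sketch of $\rho=e^H/\mathrm{Tr}\,e^H$, at cost $\tilde O((N+\sqrt{nFN})KT)$.*

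*Proof.* Using (F4), (F3) and amplitude estimation, approximate $\mathrm{Tr}\,e^H$ at cost $\tilde O(\sqrt nKT)$. This gives a number $c$ such that $e^{H+cI}=\nu\rho/F$ with $\nu\in[4N,8N]$. Define

$$W=\ln(I+e^{H+cI})\otimes I_F .$$

The function $\sqrt{\ln(1+e^x)}$ is analytic for $|\mathrm{Im}\,x|\le1$, and it is $\tilde O(1)$ there when $\mathrm{Re}\,x\le\ln\nu+1$. So (F3) encodes the conjugate $\overline{\sqrt W}$ at cost $KT$.

Take $nF$ bosonic modes, with creation operators $b_i^\dagger$. Starting from the vacuum, run for time 1 the jump process given by

$$\sum_i\overline{\sqrt W}\,|i\rangle\otimes b_i^\dagger=\sum_u\sqrt{W_u}\,|\bar u\rangle\otimes b^\dagger(u),$$

where $u$ ranges over an eigenbasis of $W$. We discard the labels, so we may pretend that they were measured in the basis $\bar u$. The occupation numbers $n_u$ are then independent birth processes with rates $W_u(1+n_u)$. At time 1 they are geometric, with means $e^{W_u}-1$. These means are the eigenvalues of $\nu\rho\otimes I/F$.

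A geometric mixture of number states equals a Gaussian mixture of coherent states with the same mean occupation. Our state is therefore the coherent state with amplitude $\sqrt\nu\,g$, averaged over the Gaussian $g$ that defines a sketch. Given $g$, its particle number is Poisson with mean $\nu\|g\|^2$, and every particle is in state $\psi$. Except with negligible probability this number lies in $[N,20N]$. We keep $N$ particles.

For the implementation, store the occupation numbers of the standard modes in a binary tree of partial sums. With $N_0$ particles present, the isometry

$$|\mathbf n\rangle\mapsto\sum_i\sqrt{\frac{1+n_i}{nF+N_0}}\;|i\rangle|\mathbf n+e_i\rangle$$

takes $\tilde O(1)$ gates, by walking down the tree. Thus Lemma 4 applies with $a=O(\sqrt{nF+N})$ and $k=20N$.

At the end we move particles into separate registers by repeating $|\mathbf n\rangle\mapsto\sum_i\sqrt{n_i/N_0}\,|i\rangle|\mathbf n-e_i\rangle$. The tree has only $\tilde O(N)$ non-zero bits, so it fits in $\tilde O(N)$ qubits with polylogarithmic overhead [BLPS22]. ∎

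### 2.3 An oracle of small width

Fix $\chi$, and let $q_j=\langle\chi|D_j|\chi\rangle$. With sufficiently large constants, set

$$h=\Theta(\Lambda),\qquad\ell=\log_{4/3}(4n),\qquad N=\Theta(h\ell\kappa/\delta^2).$$

We work on $N$ registers, initially in the state $\chi^{\otimes N}$. For an operator $O$ on one register, write $\widehat O=\frac1N\sum_pO^{(p)}$.

The basic search has a size $k\le\kappa$ and a margin $\Delta\in[\delta,1]$. Call $j$ *good* if $q_j\le1/k$ and $v_j\ge\Delta/k$. We look for good indices with the jump operators

$$L_j=\phi\big(k(\widehat A_j-\beta_j)/\Delta\big)\;\phi\big(2-k\widehat D_j\big),\qquad\phi(x)=\frac1{1+e^{-h(x-1/2)}} .$$

The two factors commute. The function $\phi$ is at least $1/2$ for $x\ge1/2$ and negligible for $x\le1/4$, and $\ln\phi$ is $h$-Lipschitz.

> **Search$(U,k,\Delta,\tau)$**, for $U\subseteq[m]$ and $\tau\le1$.
>
> 1. Set $Z=\emptyset$. Put $h$ tokens on independent uniformly random rows.
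> 2. Call $j\in U$ *open* if $|Z|<k$, $j\notin Z$, $\beta_j\le1/k$, and $T_j$ holds at most $h$ tokens. Run the jump process of the open $L_j$ for time $\tau$.
> 3. When $j$ jumps, put $h$ new tokens independently on $T_j$, choosing row $i$ with probability proportional to $p(i)=\frac1n(4/3)^{|\{j'\in Z:\ i\in T_{j'}\}|}$. Then add $j$ to $Z$.
>
> Return $Z$.

If $T_j$ is empty, then $L_j$ is negligible by (3), so we ignore such indices.

**Lemma 6.** *Except with negligible probability, $\sum_{j\in Z}D_j\preceq\ell I$.*

*Proof.* Let $\mu$ be the sum of the distributions used so far for the batches of tokens. Let $X_j$ count the tokens on $T_j$. The process $\exp((1-1/e)h\mu(T_j)-X_j)$ is a supermartingale. So, except with probability $me^{-0.8h}$, every open $j$ has $\mu(T_j)\le3$ at all times.

On this event $p\le\mu$, by induction. The two are equal initially. When $j$ jumps we have $p(T_j)\le3$, so for $i\in T_j$ the increase $p(i)/3$ of $p(i)$ is at most the increase $p(i)/p(T_j)$ of $\mu(i)$. The bound $p(T_j)\le3$ also shows that $p(i)$ never exceeds 4, which is the claim. ∎

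In the analysis we also close every $j$ with $\mu(T_j)>3$. This changes the process with negligible probability and makes Lemma 6 hold surely.

To measure the disturbance, put

$$\Pi=I-|\chi\rangle\langle\chi|,\qquad\bar q_j=q_j+\tfrac1k,\qquad V_j=\Pi(D_j+\bar q_jI)\Pi,\qquad Y_j=\delta\bar q_jI+\widehat V_j/\delta .$$

Write $\langle\cdot\rangle_t$ for the expectation in the state at time $t$, and $\langle\cdot\rangle_{j+}$ for the expectation just after $j$ jumps. The next lemma is proved in Appendix B.

**Lemma 7.**

*(a) For $O\in\{A_j,D_j\}$ we have $\big|\widehat O-\langle\chi|O|\chi\rangle I\big|\preceq3Y_j$.*

*(b) We have $\mathbb E\sum_{j\in Z}\langle\widehat V_j\rangle_{j+}\le\delta^2$, and $\mathbb E\langle\widehat\Pi\rangle_t\le\delta^2$ for every $t\le\tau$.*

**Lemma 8.** *The set $Z$ satisfies*

$$\frac\Delta k\,\mathbb E|Z|\le4\,\mathbb E\,v(Z)+O(\ell\delta).\tag{7}$$

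*Moreover, let $x\ge0$ be supported on good indices in $U$, with $\mathrm{load}(x)\le1$ and $\|x\|_1\le6k$. Then*

$$\frac\Delta k\|x\|_1\le\frac{6\Delta}k\,\mathbb E|Z|+\frac{16\Delta}{k\tau}\,\mathbb E\,x(Z)+O(\delta).\tag{8}$$

*Proof.* An open $j$ jumps with intensity $\langle L_j^2\rangle_t$. Up to a negligible error, $L_j(\widehat A_j-\beta_j)L_j\succeq\frac\Delta{4k}L_j^2$. Together with Lemma 7(a), this gives

$$\frac\Delta{4k}\mathbb E|Z|\le\mathbb E\sum_{j\in Z}\langle\widehat A_j-\beta_j\rangle_{j+}\le\mathbb E\,v(Z)+3\,\mathbb E\sum_{j\in Z}\langle Y_j\rangle_{j+}.$$

Lemma 6 gives $\sum_{j\in Z}\bar q_j\le\ell+1$, so (7) follows from Lemma 7(b).

Now let $j$ be good. We have $L_j\ge1/4$ on each joint eigenspace where $\widehat A_j$ and $\widehat D_j$ are within $\Delta/(2k)$ of their means in $\chi$. Lemma 7(a) therefore gives

$$16L_j^2\succeq I-\frac{12k}\Delta Y_j .$$

Also $\sum_jx_j\bar q_j\le7$ and $\sum_jx_jV_j\preceq8\Pi$. Hence $\mathbb E\sum_jx_j\langle Y_j\rangle_t\le15\delta$.

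We claim that the $x$-weight of closed indices is always at most $6|Z|$. A good index has $\beta_j\le q_j\le1/k$, so none is closed while $Z$ is empty. If $|Z|=k$, the claim follows from $\|x\|_1\le6k$. Otherwise we use $\mathrm{load}(x)\le1$. The indices in $Z$ weigh at most $|Z|$. There are $h(1+|Z|)$ tokens, so the indices with more than $h$ tokens weigh at most $1+|Z|$. This proves the claim.

It follows that

$$\mathbb E\,x(Z)=\int_0^\tau\mathbb E\sum_{j\text{ open}}x_j\langle L_j^2\rangle_t\,dt\ \ge\ \frac\tau{16}\Big(\|x\|_1-6\,\mathbb E|Z|-O(k\delta/\Delta)\Big),$$

which is (8). ∎

**Lemma 9.** *The search costs $\tilde O\big((k+\sqrt{|U|k\tau})\sqrt{k+s}/\Delta+k\sqrt n\big)$.*

*Proof.* We first encode $L_j$, controlled on $j$. Deciding whether $j$ is open costs $\tilde O(\sqrt k)$, by searching the list of tokens for up to $h+1$ that lie in $T_j$.

The operator $N^{-1/2}\sum_p|p\rangle\otimes D_j^{(p)}$ is encoded at cost 1, and its singular values are those of $\widehat D_j^{1/2}$. The even function $\phi(2-kx^2)$ is analytic and bounded for $|\mathrm{Im}\,x|\le1/(4h\sqrt k)$. Indeed, its argument there either has imaginary part at most $1/h$ in absolute value, or has real part at most $-1$. Applying (F3) to the Hermitian dilation encodes the second factor of $L_j$ at cost $\sqrt k$.

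The first factor matters only on the subspace $\widehat D_j\le2/k$. There (4) encodes $k\widehat A_j$, whose norm is at most 2. We may replace $k\beta_j$ by $\max\{k\beta_j,-4\}$ with negligible effect. Then (F3) encodes the first factor at cost $\sqrt{k+s}/\Delta$. Lemma 4, with $a=\sqrt{|U|}$, gives the first term of the bound.

It remains to place the tokens. By Lemma 6, Grover search over $Z$ computes $p(i)$ at cost $\tilde O(\sqrt k)$. After estimating $|T_j|$ at cost $\tilde O(\sqrt n)$, we can prepare the uniform superposition on $T_j$ at cost $\tilde O(\sqrt{n/|T_j|})$. Finding the maximum of $p$ on $T_j$, and then rejection sampling, take $\tilde O(\sqrt{|T_j|})$ rounds of amplitude amplification. A batch thus costs $\tilde O(\sqrt n+\sqrt{k|T_j|})$. Since $\sum_{j\in Z}|T_j|\le n\ell$, Cauchy–Schwarz bounds the total by $\tilde O(k\sqrt n)$. ∎

The oracle searches the pool for a full unit of time, and searches all of $[m]$ only briefly.

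**Lemma 10.** *If $|\mathcal P|=\tilde O(\kappa/\delta^2)$, an oracle satisfying (5) and (6) can be implemented with $\tilde O(\kappa/\delta^2)$ copies of $\chi$, at cost $\tilde O\big(\sqrt{\kappa(\kappa+s)}\,(\sqrt m+\sqrt n/\delta^2)\big)$.*

*Proof.* For all powers of two $k\in[1,\kappa]$ and $\Delta\in[\delta,1]$, run

$$\mathrm{Search}(\mathcal P,k,\Delta,1)\quad\text{and}\quad\mathrm{Search}([m],k,\Delta,\tau),\qquad\tau=\min\{1,\kappa\Delta\delta/k\},$$

each on fresh copies. Let $z$ be 176 times the sum of the indicator vectors of the $O(\Lambda^2)$ sets returned. Each set has $-\ell\le\beta(Z)\le1$, by (3) and the definition of openness. Together with Lemma 6, this proves (5).

The cost follows from Lemma 9. Here we use $\sqrt{mk\tau}/\Delta\le\sqrt{m\kappa}$, $\sqrt{|\mathcal P|k}/\Delta=\tilde O(\kappa/\delta^2)$ and $\kappa\le2n$.

For (6), consider the indices with $v_j>0$, and set $u_j=\max\{q_j,v_j/2,1/\kappa\}\le1$. Summing over these indices, (3) gives $\sum z_j^*v_j\le2$, and so $\sum z^*_ju_j\le3$. Choose $k$ with $\frac1{2k}<u_j\le\frac1k$.

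- The indices with $kv_j<\delta$ contribute at most $6\delta$ to $v^Tz^*$.
- Every other index goes into a class $J_{k,\Delta}$, where $\Delta\le kv_j\le2\Delta$.

The members of $J_{k,\Delta}$ are good for $(k,\Delta)$, and $z^*(J_{k,\Delta})\le6k$. Moreover,

$$v^Tz^*\le6\delta+2\sum_{k,\Delta}\frac\Delta k\,z^*(J_{k,\Delta}).$$

Apply (8) to the first search with $x$ the restriction of $z^*$ to $J_{k,\Delta}\cap\mathcal P$, and to the second with its restriction to $J_{k,\Delta}\setminus\mathcal P$. When the duration is 1, use $x(Z)\le|Z|$. Otherwise use $\Delta/(k\tau)=1/(\kappa\delta)$. In every case,

$$\frac\Delta k\|x\|_1\le\frac{22\Delta}k\,\mathbb E|Z|+\frac{16}{\kappa\delta}\,\mathbb E\,z^*(Z\setminus\mathcal P)+O(\delta).$$

Substitute (7) and sum over all searches. Since $2\cdot22\cdot4=176$, we obtain (6). ∎

### 2.4 Total runtime

*Proof of Theorem 1.*

**Cost of $H$ and $S$.** Any $t$ oracle answers together form a list of $\tilde O(\kappa t)$ constraints with load $\tilde O(t)$. Pad the list with zero matrices so that the average of its projectors is at most $I/\kappa$. Its length remains $\tilde O(\kappa t)$. By (4), the average of the $t$ matrices $G(z)$ is then encoded at cost $\sqrt{\kappa+s}$. The same holds for $S$, for $\delta H$, and for their conjugates.

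**Cost of the states.** A copy of $\psi$ becomes a copy of $\chi$ by applying the encoding of $I+(2-t\delta)S$ and postselecting. This succeeds with probability $1/\tilde O(1)$. So an epoch needs $\tilde O(\kappa/\delta^3)$ copies of $\psi$. By Lemma 5 with $K=1/\delta$, all epochs together cost

$$\tilde O\Big(\delta^{-2}\sqrt{\kappa+s}\,\big(\kappa\delta^{-3}+\sqrt{n\kappa}\,\delta^{-2.5}\big)\Big)=\tilde O\Big(\sqrt{\kappa(\kappa+s)}\,\sqrt{n+\kappa/\delta}\;\delta^{-4.5}\Big).$$

**Cost of the oracle.** By (5), the pool has size $\tilde O(\kappa/\delta^2)$. The $\delta^{-2}$ calls cost $\tilde O\big(\sqrt{\kappa(\kappa+s)}(\sqrt m\,\delta^{-2}+\sqrt n\,\delta^{-4})\big)$.

**The dual solution.** Let $\bar y=w\bar z$ and $\lambda=\lambda_{\max}(C-\sum_j\bar y_jA_j)$. The appended zero row ensures $\lambda\ge0$. So $\bar y+\lambda e_1$ is feasible for the original dual, and its value is

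$$b^T\bar y+R\lambda=\alpha+Rw\,\lambda_{\max}(G(\bar z)).$$

We replace $\lambda$ by an upper estimate with error at most $\varepsilon/(4R)$. By (F4), this costs $\tilde O(\omega\sqrt{n(\kappa+s)})$.

Choose $\delta$ so that the bound in Lemma 3 is at most $1/(4\omega)$. If $\alpha\ge b^Ty^*$, then with high probability one of $O(\Lambda)$ runs gives a feasible solution of value at most $\alpha+\varepsilon/2$. The vector $e_1$ is feasible with value $R$, and $b^Ty^*\ge-R$. A binary search over $\alpha\in[-R,R]$, to precision $\varepsilon/2$, completes the proof. ∎

## 3 SDPs with large dual solutions

In [AGGW20, Section 3.2], SDPs are combined by taking direct sums. Some constraints, including the trace bound, are summed, while the rest stay separate. The allowed errors add up.

**Corollary 11.** *The $t$-fold combination of a fixed SDP can be solved at cost $\tilde O(t^{3/2})$, even after unknown permutations of its coordinates and of the constraints $2,\dots,m$.*

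*Proof.* Take an optimal dual solution of the fixed SDP. Keep its weights on the summed constraints, and repeat its other weights in every block. This solution is feasible, and its value equals that of the repeated primal optimum. Its load does not depend on $t$ or on the permutations. Since $R$ and $\varepsilon$ are both proportional to $t$, we have $\omega=O(1)$ and $m,n,\kappa=O(t)$. ∎

Small load does not require any block structure.

**Corollary 12.** *Let $C$ be any Hermitian matrix with $\|C\|\le1$, and let $\xi\in(0,1]$. The program $\max\{\mathrm{Tr}(CX):X_{ii}\le1,\ X\succeq0\}$ can be solved to additive error $2\xi n$ at cost $\tilde O(n^{3/2}\xi^{-10})$.*

*Proof.* Let $y$ be dual-optimal, so that $\mathrm{diag}(y)\succeq C$. Set $y^*_i=\min\{y_i,1+1/\xi\}+\xi$. Split any vector $x$ into its part $x'$ on the truncated coordinates and the rest $x''$. Then

$$x^\dagger(\mathrm{diag}(y^*)-C)x\ge\xi^{-1}\|x'\|^2+\xi\|x''\|^2-2\|x'\|\|x''\|\ge0 .$$

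So $y^*$ is feasible, is within $\xi n$ of optimal, and has load $O(1/\xi)$. Apply Theorem 1 with $R=n$, $\varepsilon=\xi n$ and $\omega=O(\xi^{-2})$. ∎

For dense $C$ and constant $\xi$, this is sublinear in the input size. The dedicated algorithm of [BFK22], which returns a primal solution, costs $n^{3/2}s^{1/2+o(1)}\mathrm{poly}(1/\xi)$. For graph Laplacians, $n^{3/2}$ scaling was already available through quantum sparsification [AW20].

## 4 Lower bounds on the quantum query complexity

**Theorem 13.** *Let $m,n\ge4\kappa$, and consider SDPs with $w=1$, $r=\kappa$, $R=4\kappa$ and $\varepsilon=\kappa/50$, so that $\omega=200$. Outputting an $\varepsilon$-optimal dual solution with bounded error needs $\Omega(\kappa\sqrt{m+n})$ queries, even for LPs. If $n\ge4\kappa s$, it needs $\Omega(\sqrt{\kappa(\kappa+s)(m+n)})$ queries.*

*Proof.* Consider strings $Z_1,\dots,Z_\kappa\in\{0,1\}^M$, each of weight at most 1. We first show that approximating their vector of ORs to within $\ell_1$-distance $\kappa/50$ takes $\Omega(\kappa\sqrt M)$ queries.

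For bounded $\kappa$, this is the search lower bound. For large $\kappa$, choose random linear codes $\mathcal C_0\subset\mathcal C\subseteq\mathbb F_2^\kappa$ of rate about $1/2$, with $\mathcal C_0$ of index 2. With positive probability, $\mathcal C$ and $\mathcal C_0^\perp$ both have distance above $\kappa/10$. Both cosets of $\mathcal C_0$ in $\mathcal C$ are then $\lfloor\kappa/10\rfloor$-wise uniform, so distinguishing them takes $\Omega(\kappa)$ queries [BBC+01]. Quantum query complexity is multiplicative under composition of Boolean promise functions [Kim13]. Finally, the approximation determines the codeword, and hence the coset.

We embed this problem in four families. Each has the trace constraint, $\kappa$ *paid* constraints with $b_j=1$ and dual variables $y'_i$, and some *free* constraints with $b_j=0$. Setting $u_i=y'_i+4y_1$, we have $b^Ty=\sum_iu_i$. The OR of $Z_i$ determines whether $i$ is *hard*, and each family has two properties:

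- Dual feasibility forces $u_i\ge1$ for every hard $i$.
- A feasible solution of load 1 puts weight 1 on the paid constraint of each hard $i$, and on one free constraint for each other $i$.

So for any $\varepsilon$-optimal solution, $u$ is within $\ell_1$-distance $\varepsilon$ of the indicator vector of the hard indices.

In the first three families, $C=\sum_{i\le\kappa}E_{ii}$ and the paid matrices are the $E_{ii}$. For the last two we take $s\ge2$ to be a power of two. Let $J$ be the $s\times s$ matrix with all entries $1/s$.

1. The free matrices are $\sum_iZ_{ij}E_{ii}$, for $j\le M=\Theta(m)$. Index $i$ is hard if $Z_i=0$.

2. The free matrices are $E_{ii}-\sum_jZ_{ij}E_{\kappa+j,\kappa+j}$, with $M=\Theta(n)$. Index $i$ is hard if $Z_i\ne0$, because its free variable is then at most $y_1$.

3. The $i$-th free matrix is $E_{ii}$ plus $\frac12(J\oplus\dots\oplus J+Z_i)$ on $\Theta(n/\kappa)$ private rows. Here $Z_i$ is arranged as a symmetric matrix with zero diagonal, supported inside the blocks, so $M=\Theta(ns/\kappa)$. If $Z_i\ne0$, this free matrix has eigenvalue $-1/2$. Its variable is then at most $2y_1$, and $i$ is hard.

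4. There are $\kappa$ blocks, each indexed by $\mathbb F_2^{\log s}$. On block $i$ we have $C=\frac34J-\frac12I$, the paid matrix $J/4$, and $\Theta(m/\kappa)$ free matrices $\frac12\sum_dZ_{i,(j,d)}X_d-\frac14J$. Here $X_d$ is translation by $d$, so $M=\Theta(ms/\kappa)$. A free matrix that contains a 1 of $Z_i$ dominates $C$ on the block. If $Z_i=0$, testing against the uniform vector gives $u_i\ge1$, so $i$ is hard.

In the last two families the positions of the non-zero entries do not depend on the input. In all four, an SDP query costs $O(1)$ queries to $Z$. We obtain lower bounds of order $\kappa\sqrt m$, $\kappa\sqrt n$, $\sqrt{\kappa ns}$ and $\sqrt{\kappa ms}$. ∎

## 5 Conclusion

A general-purpose quantum SDP-solver needs to pay for the norm of the dual solution only once. Several questions remain.

- **Better upper bounds.** The exponent $4.5$ comes from preparing the sketches, and we see no reason for it to be tight.
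- **Other notions of load.** It would be useful to replace the row supports by a basis-independent quantity such as $\|\sum_jy_j|A_j|\|$.
- **Better lower bounds.** Theorem 13 relies on the solver returning $y$. Estimating only the value may be cheaper.

## A Simulating jump processes

*Proof of Lemma 4.* Consider a time window of length $\sigma$. To run the process until its first jump in this window, it suffices to apply the isometry

$$\varphi\mapsto|\mathrm{none}\rangle\,e^{-\sigma\Gamma/2}\varphi+\int_0^\sigma dt\,|t\rangle\sum_j|j\rangle\,L_je^{-t\Gamma/2}\varphi$$

and measure the time and the label. We drop the times below a negligible $t_0$, and discretize the rest on a grid of negligible spacing.

Let $\mathbf L=\sum_j|j\rangle\otimes L_j$, and let $\mathcal H=\begin{pmatrix}0&\mathbf L^\dagger\\ \mathbf L&0\end{pmatrix}$. For a standard normal variable $\xi$,

$$e^{-t\mathcal H^2/2}=\mathbb E\,e^{i\xi\sqrt t\mathcal H},\qquad\sqrt t\,\mathcal He^{-t\mathcal H^2/2}=-i\,\mathbb E\,\xi e^{i\xi\sqrt t\mathcal H}.$$

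On the first block, these operators act as $e^{-t\Gamma/2}$ and $\sqrt t\,\mathbf Le^{-t\Gamma/2}$. Truncate at $|\xi|=O(\sqrt\Lambda)$. A linear combination of Hamiltonian simulations then encodes both operators, controlled on $t\le\sigma$, at cost $(1+a\sqrt\sigma)T$.

Prepare the time register in the state proportional to $|\mathrm{none}\rangle+\int_{t_0}^\sigma t^{-1/2}|t\rangle\,dt$. Its squared norm is $1+\ln(\sigma/t_0)=O(\Lambda)$, so we obtain an encoding of the isometry. Oblivious amplitude amplification implements the isometry with $\tilde O(1)$ uses.

After each jump, use windows of lengths $a^{-2},2a^{-2},4a^{-2},\dots$, cut off at time $\tau$. A waiting time $t_i$ then costs $\tilde O((1+a\sqrt{t_i})T)$. There are at most $k$ waiting times, and they sum to at most $\tau$. Cauchy–Schwarz gives the bound. ∎

## B The disturbance caused by the search

In this appendix we drop the index $j$ where it is fixed.

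*Proof of Lemma 7(a).* Put $o=\langle\chi|O|\chi\rangle$, $E=\Pi D\Pi$, $X=\Pi O\Pi$, $\zeta=\Pi O\chi$ and $Q=|\chi\rangle\langle\zeta|$. Then $|o|\le q$, and

$$\widehat O-oI=\widehat X-o\widehat\Pi+(\widehat Q+\widehat Q^\dagger).$$

From $\pm X\preceq E$ we get $X\otimes X\preceq E\otimes E$. Also $X^2\preceq E$. Hence $\widehat X^2\preceq\widehat E^2+\widehat E/N$.

Next, $Q^\dagger Q=|\zeta\rangle\langle\zeta|\preceq qE$, so $\widehat Q^\dagger\widehat Q\preceq q\widehat E$ by convexity. Since $[\widehat Q,\widehat Q^\dagger]\preceq(q/N)I$, we obtain $(\widehat Q+\widehat Q^\dagger)^2\preceq4q\widehat E+(2q/N)I$.

Using $1/N\le\delta^2\bar q$, we conclude that

$$(\widehat O-oI)^2\preceq3\big(\widehat E^2+\bar q^2\widehat\Pi^2+5\bar q\widehat E+2\delta^2\bar q^2I\big)\preceq9Y^2 .$$

The last step is a scalar inequality, because $\widehat E$ and $\widehat\Pi$ commute. The square root is operator monotone, which gives the claim. ∎

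*Proof of Lemma 7(b).* Consider the diagonal matrix

$$K=(2\ell+2)I-\sum_{j\in Z}(D_j+\bar q_jI),$$

which changes only at jumps. Lemma 6 gives $I\preceq K\preceq(2\ell+2)I$. Let $O=\Pi K\Pi$. Then $\langle\widehat O\rangle_0=0$, and a jump of $j$ lowers $O$ by $V_j$. The averaged evolution of the jump process, that is, its Lindblad equation, gives

$$\mathbb E\langle\widehat O\rangle_t+\mathbb E\sum_{j\in Z_t}\langle\widehat V_j\rangle_{j+}=\mathbb E\int_0^t\sum_{j\text{ open}}\Big\langle-\tfrac12[L_j,[L_j,\widehat O]]\Big\rangle_{t'}dt',\tag{9}$$

where $Z_t$ is the set found by time $t$.

To bound the double commutator, fix $j$ and a register $p$. Restrict the other registers to a joint eigenvector of their operators $A_j$ and $D_j$. On register $p$ we then have $L=\lambda(I+X)$, where the scalar $\lambda>0$ is the value of $L$ with the contribution of register $p$ set to zero. The operator $X$ is Hermitian and satisfies $X=DXD$.

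Since $\ln\phi$ is $h$-Lipschitz, the spectrum of $I+X$ lies in $[e^{-\theta},e^\theta]$, where $\theta=2hk/(\Delta N)\le1$. So $\|X\|\le2\theta$.

Every vector $x$ satisfies $\|D\Pi x\|\le\|Dx\|+\sqrt q\|x\|$, and $K$ commutes with $D$. Using the first fact twice gives

$$\|DOx\|\le\|K\|\big(\|Dx\|+2\sqrt q\,\|x\|\big).$$

Therefore

$$-\tfrac12\langle x|[X,[X,O]]|x\rangle\le4\theta^2\big(\|K\|\|Dx\|^2+\|Dx\|\|DOx\|\big)\le12\theta^2\|K\|\,\langle x|D+qI|x\rangle .$$

We have $\lambda^2I\preceq e^2L^2$, and $L$ commutes with $D^{(p)}$. Averaging over $p$, for an absolute constant $c$,

$$-\tfrac12[L,[L,\widehat O]]\preceq c\,\theta^2\ell\,(\widehat D+qI)L^2\preceq2c\,\theta^2\ell\,\bar q\,L^2 .$$

The last step holds up to a negligible error, because $L$ is negligible where $\widehat D\ge2/k$.

As $\langle L_j^2\rangle$ is the intensity of $j$, the right side of (9) is at most

$$2c\,\theta^2\ell\;\mathbb E\sum_{j\in Z}\bar q_j\le2c\,\theta^2\ell(\ell+1)\le\delta^2,$$

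by our choice of $N$. Both terms on the left of (9) are non-negative, and $\widehat\Pi\preceq\widehat O$. This proves both claims. ∎
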